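# The Price of Stopping at the First Probably Better Configuration

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A search for a configuration better than a standard can evaluate every candidate before deciding, or it can test the candidates one at a time and stop at the first that passes. Stopping early saves simulation time, but a worse candidate may end the search before a better one is reached. We study this loss in the worst case over all distributions. We assume that the candidates' test statistics are independent, have known distributions at a tie with the standard, and are the same for both kinds of search.

Let $\alpha$ bound the probability of leaving the standard when all candidates tie with it. For $\alpha\le 1/4$, the best fraction of the probability of correct selection that one pass can guarantee to retain is the root $c(\alpha)$ of an explicit integral equation. A uniformly random order suffices for this guarantee. For example, $c(0.2)\approx0.914$, whereas a prescribed order guarantees only $0.833$. For $\alpha\ge1/3$, a random order that is not revealed in advance guarantees strictly less than $c(\alpha)$. We also obtain the exact prophet secretary constant for non-identical variables whose maximum is positive with probability at most $\alpha\le1/4$.

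**Keywords:** Simulation, Ranking and selection, Comparison with a standard, Random order, Prophet inequality.

## 1. INTRODUCTION

### Motivation

When local search is used to tune a computer system, each step looks for a neighboring configuration (a *candidate*) that outperforms the current one (the *standard*). Osogami and Itoko [13] shorten this step by finishing the simulation of one candidate at a time and exiting as soon as one looks better. They make two observations about this design. First, their algorithm **Basic** needs more samples per candidate than the algorithm of Nelson and Goldsman [12], which decides after all simulations are complete. Second, their algorithm **Rand** recovers part of the difference by visiting the candidates in random order.

Both observations concern particular algorithms whose sample sizes come from union bounds. We ask how much of the loss is unavoidable. *Given the same statistics, how much less reliable must a search be if it accepts or discards each candidate on the spot? Can any order do better than a uniformly random one?*

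### Related work

Selecting the one population that differs from the others, with all data in hand, is the classical slippage problem [7]. We know of no earlier sharp comparison between this problem and its one-pass version. Our approach treats likelihood ratios as rewards, which turns the comparison into a *prophet inequality* in which the probability of selecting anything is at most $\alpha$.

Without that restriction ($\alpha=1$), much is known. For identically distributed rewards, the optimal ratio between a gambler and a prophet is the Hill–Kertz constant $0.745\ldots$ [3, 6, 8]. Non-identical rewards in random order give the *prophet secretary* problem [5], whose ratio is strictly smaller [4]. Liu et al. [10] recover the Hill–Kertz constant up to $O(\varepsilon)$ when each reward is positive with probability at most $\varepsilon$, and Chen et al. [2] obtain $0.688$ in general. Recent preprints reduce the worst case to one constant reward together with identically distributed ones [16], determine the power of non-adaptive rules [14], and treat a freely chosen order [15]. These constants do not depend on a selection budget.

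Guarantees that do depend on $\alpha$ come from contention resolution. Alaei's scheme [1] gives $1/(1+\alpha)$ in any order, and the scheme of Lee and Singla [9] gives $(1-e^{-\alpha})/\alpha$ in random order. See [11] for a pair of opposite orders. To our knowledge, $(1-e^{-\alpha})/\alpha$ is the best previous guarantee for our problem when $\alpha\le1/4$.

We borrow several ideas. Random time stamps with time-dependent tests are standard [2, 10, 14], as is the target of matching a fixed fraction of each conditional selection probability [1, 2]. Our identically distributed hard instance adapts those of [6, 10], and the idea of adding one special candidate comes from [4].

### Summary of contributions

For $0<\alpha<1$, let $c=c(\alpha)$ be the unique root in $(0,1)$ of

$$\int_0^1\frac{c\,dz}{1-c\,\Psi(z)}=1,\qquad \Psi(z)=\int_{1-\alpha}^1\Big(1-\frac zu\Big)^+du. \tag{1}$$

At $\alpha=1$, this is the Hill–Kertz equation. For independent statistics, we prove the following.

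- For $\alpha\le1/4$, an explicit one-pass algorithm reproduces the rule "select the largest statistic if it exceeds a cutoff," with every conditional selection probability multiplied by exactly $c(\alpha)$. The number of candidates is arbitrary, and their distributions may differ. (Section 2.)
- For $\alpha\le1/4$, $c(\alpha)$ is the optimal constant against arbitrary rules. No order, even an adaptively chosen one, has a better worst case than the random order. (Section 3.)
- For $1/3\le\alpha<1$, the constant for a random order that is not revealed in advance is strictly below $c(\alpha)$. (Section 4.)

Thus differences among the candidates cost nothing in the worst case at conventional error levels, although they do at larger ones. The independence assumption excludes the case, allowed in [13], in which all candidates are compared with one shared noisy estimate of the standard.

## 2. CALIBRATED ALGORITHM AND ITS PROPERTIES

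Let $\pi_0$ be the standard and $\pi_1,\dots,\pi_k$ the candidates, with mean performances $\mu_0,\dots,\mu_k$. Simulating $\pi_i$ yields a real statistic $X_i$. We assume that the $X_i$ are independent and that $X_i$ has a known law $P_i$ when $\mu_i=\mu_0$. For normal samples with unknown variances, this holds for Stein's two-stage $t$-statistic if $\mu_0$ is known. It also holds for a paired $t$-statistic if each candidate is compared with its own fresh run of the standard.

Let $Q_i$ be a law of $X_i$ when $\pi_i$ is better. Under $\Pr_0$, every $X_j$ has law $P_j$. Under $\Pr_i$, the law of $X_i$ alone is changed to $Q_i$. Conditioning on $X_i=x$ means substituting $x$ for $X_i$. If an algorithm selects $\pi$, its *size* is $\Pr_0(\pi\ne\pi_0)$ and its *power* for $\pi_i$ is $\Pr_i(\pi=\pi_i)$.

An *exhaustive* algorithm sees all the $X_i$ before selecting. A *one-pass* algorithm sees them one at a time. After seeing $X_i$, it either selects $\pi_i$ and exits or discards $\pi_i$ for good. It selects $\pi_0$ if no candidate remains. Both kinds may be randomized.

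In this section, $P_i$ has a continuous distribution function $F_i$. Let $F=\prod_iF_i$, and choose $x_0$ with $F(x_0)=1-\alpha$. The exhaustive algorithm **Max** selects the candidate with the largest $X_i$ if that value exceeds $x_0$, and selects $\pi_0$ otherwise. Its size is $\alpha$. Given $X_i=x$, it selects $\pi_i$ with probability

$$r_i(x)=\mathbf 1\{x>x_0\}\prod_{j\ne i}F_j(x).$$

The following theorem describes our one-pass algorithm, **Cal**.

**THEOREM 1.** *Let $0<\alpha\le1/4$, and let $\pi$ be the selection of **Cal**. For every $i$ and $x$,*

$$\Pr\nolimits_0(\pi=\pi_i\mid X_i=x)=c(\alpha)\,r_i(x).$$

*Hence **Cal** has size $c(\alpha)\alpha$, and each of its powers is $c(\alpha)$ times that of **Max**, whatever the $Q_i$ are.*

Section 2.1 defines the algorithm, Section 2.2 proves the theorem, and Section 2.3 treats arbitrary means.

### 2.1 Calibrated algorithm

Figure 1 shows **Cal**. Its thresholds $W_i(t)$ decrease with $t$, since a mistaken exit late in the pass blocks fewer candidates.

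> Draw $k$ independent uniform numbers from $[0,1]$ and sort them.
>
> For each candidate $\pi_i$, in uniformly random order:
>
> - let $t_i$ be the next sorted number;
> - simulate $\pi_i$ to obtain $X_i$;
> - if $c\,r_i(X_i)>W_i(t_i)$, select $\pi_i$ and exit.
>
> If no candidate passes its test, select $\pi_0$.

**Figure 1: The calibrated algorithm, Cal.**

The time stamps $t_1,\dots,t_k$ are independent and uniform on $[0,1]$.

#### 2.1.1 Threshold functions

The thresholds solve

$$a_i(t)=\Pr\nolimits_0\big(c\,r_i(X_i)>W_i(t)\big),\qquad y_i(t)=1-\int_0^ta_i,\qquad W_i(t)=\int_t^1\prod_{j\ne i}y_j. \tag{2}$$

To construct a solution, start from $y_i\equiv1$ and repeatedly compute $W$, $a$, and a new $y$ from (2). The map from the old $y$ to the new $y$ is order preserving, and its values lie between $1-\alpha$ and $1$. The iterates of $y$ and $W$ therefore decrease to limits. The events defining $a_i(t)$ increase to the corresponding event for the limit, so the limits satisfy (2).

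Let $p_i=1-F_i(x_0)$. We will use that $a_i$ is nondecreasing and that

$$\prod_i(1-p_i)=1-\alpha,\qquad a_i\le p_i\le\alpha,\qquad r_i(x)\ge\frac{1-\alpha}{1-p_i}\quad(x>x_0). \tag{3}$$

### 2.2 Proof of Theorem 1

Under $\Pr_0$, the probability that $\pi_j$ has a stamp below $t$ and passes its test is $1-y_j(t)$. Thus, given $t_i=t$, the algorithm reaches $\pi_i$ with probability $\prod_{j\ne i}y_j(t)=-W_i'(t)$. Integrating over the stamps at which $x$ passes gives

$$\Pr\nolimits_0(\pi=\pi_i,\ t_i\le t\mid X_i=x)=\big(\min\{c\,r_i(x),W_i(0)\}-W_i(t)\big)^+. \tag{4}$$

Let $Y=\prod_jy_j$ and $W(t)=\int_t^1Y$. Since $W_i\ge W$ and $W_i(1)=0$, it suffices to prove that $W(0)\ge c$.

Define

$$E_i(t)=a_i(t)W_i(t)+W(t)\log\big(1-a_i(t)\big).$$

This term is of second order in $p_i$. It measures how far $\pi_i$ is from behaving like many independent candidates that each pass very rarely.

**LEMMA 1.** *For every $t\in[0,1]$,*

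$$Y(t)\ge1-c\,\Psi\big(W(t)/c\big)+\sum_iE_i(t).$$

The term $E_i(t)$ can be negative. The key fact is that a suitable integral of it is not.

**LEMMA 2.** *If $\alpha\le1/4$ and $W(0)<c$, then $\int_0^1E_i(t)/Y(t)\,dt\ge0$ for every $i$.*

Both lemmas are proved in the appendix. Suppose that $W(0)<c$, and let $\hat Y=1-c\Psi(W/c)$, which is positive. Substituting $z=W(t)/c$ in (1) and using $1/u\ge2-u$ for $u>0$, we obtain

$$1>\int_0^{W(0)/c}\frac{c\,dz}{1-c\Psi(z)}=\int_0^1\frac{Y}{\hat Y}\,dt\ge\int_0^1\Big(2-\frac{\hat Y}{Y}\Big)dt\ge1+\sum_i\int_0^1\frac{E_i}{Y}\,dt\ge1.$$

This contradiction proves the theorem. $\square$

### 2.3 Arbitrary means

Theorem 1 gives guarantees of the form introduced in [13], for an indifference zone $\delta>0$.

**COROLLARY 1.** *Let $\alpha\le1/4$. Suppose that $X_i$ is stochastically at most $P_i$ whenever $\mu_i\le\mu_0$, and stochastically at least $Q_i$ whenever $\mu_i\ge\mu_0+\delta$. Suppose also that all powers of **Max** are at least $\beta$. Then, for any means, **Cal** selects a candidate with $\mu_i\le\mu_0$ with probability at most $c\alpha$. If some $\mu_b\ge\mu_0+\delta$, it selects a candidate with $\mu_i>\mu_0$ with probability at least $c\beta$.*

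PROOF. Each test is monotone in $X_i$. The probability that some candidate with $\mu_i\le\mu_0$ passes is therefore at most $1-Y(1)=c\alpha$. A better candidate is selected whenever $\pi_b$ passes and no earlier candidate with $\mu_i\le\mu_0$ passes. By independence and monotonicity, this event has probability at least $\Pr_b(\pi=\pi_b)\ge c\beta$. $\square$

## 3. OPTIMALITY OF THE RANDOM ORDER

We now allow arbitrary laws and arbitrary exhaustive algorithms. Call $c'$ *attainable* if the following holds for all $k$, $P_i$, and $Q_i$: whenever an exhaustive algorithm has size at most $\alpha$ and powers $\beta_1,\dots,\beta_k$, some one-pass algorithm has size at most $\alpha$ and powers at least $c'\beta_1,\dots,c'\beta_k$.

We denote the supremum of the attainable numbers by

- $c_{\rm fix}(\alpha)$ when the order is prescribed;
- $c_{\rm rand}(\alpha)$ when the order is uniformly random and is revealed as the pass proceeds;
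- $c_{\rm any}(\alpha)$ when the algorithm chooses each next candidate from what it has seen.

**THEOREM 2.** *For $0<\alpha<1$, we have $c_{\rm fix}(\alpha)=1/(1+\alpha)$ and $c_{\rm rand}(\alpha)\le c_{\rm any}(\alpha)\le c(\alpha)$. For $0<\alpha\le1/4$,*

$$c_{\rm rand}(\alpha)=c_{\rm any}(\alpha)=c(\alpha).$$

The inequality $c_{\rm rand}\le c_{\rm any}$ is immediate. The statement about $c_{\rm fix}$ is a translation of [1], included for comparison.

### 3.1 Proof of Theorem 2 (prescribed order)

Let $r_i(x)$ be the probability that the exhaustive algorithm selects $\pi_i$ given $X_i=x$, and let $c_0=1/(1+\alpha)$. On reaching $\pi_i$, select it with probability

$$\frac{c_0\,r_i(X_i)}{1-c_0\sum_{j<i}\mathbb E_0\,r_j(X_j)}.$$

The denominator is at least $1-c_0\alpha=c_0$, and by induction it equals the probability of reaching $\pi_i$. So the size and all powers are multiplied by $c_0$.

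Conversely, take two binary statistics with $P_1(1)=\alpha$, $P_2(1)=0$, and $Q_1(1)=Q_2(1)=1$. Selecting the last candidate with $X_i=1$, if there is one, has size $\alpha$ and both powers $1$. A one-pass algorithm that starts with $\pi_1$ and has power $b$ for it has power at most $1-\alpha b$ for $\pi_2$. The smaller power is at most $c_0$. $\square$

### 3.2 Proof of Theorem 2 (attainability)

Let $\alpha\le1/4$ and fix weights $w_i\ge0$. Let $V_i$ be $w_i$ times the density of the absolutely continuous part of $Q_i$ with respect to $P_i$, evaluated at $X_i$. Set $V_i=\infty$ on a $P_i$-null set carrying the singular part, whose mass we denote by $m_i$. For any exhaustive algorithm,

$$\sum_iw_i\beta_i\le\sum_iw_im_i+\mathbb E_0\big[\mathbf 1\{\pi\ne\pi_0\}\max_iV_i\big].$$

Subject to size at most $\alpha$, the right side is largest when the algorithm leaves the standard on the upper $\alpha$-tail of $\max_iV_i$. The algorithm **Max** applied to the $V_i$ does so and attains equality.

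Ties here are broken by independent uniform variables. The randomized probability integral transform, taken with respect to the average of the laws of the $V_i$ under $\Pr_0$, encodes the resulting order by statistics with continuous laws. Theorem 1 therefore gives a random-order algorithm of size at most $\alpha$ whose weighted power is at least $c\sum_iw_i\beta_i$.

Consider the vectors that are dominated by the power vector of some random-order algorithm of size at most $\alpha$. They form a convex, downward closed set. We have shown that no hyperplane strictly separates $(c\beta_1,\dots,c\beta_k)$ from this set, so this vector lies in its closure. Every $c'<c$ is thus attainable. $\square$

### 3.3 Proof of Theorem 2 (upper bound)

Let $0<\alpha<1$ and $\Lambda=-\log(1-\alpha)$. Define $z(t)$ and $y(t)$ by

$$z(0)=1,\qquad -c\,z'=y=1-c\Psi(z).$$

By (1), $z(1)=0$, so $\int_t^1y=c\,z(t)$. Let $\ell(t)=\min\{-\log z(t),\Lambda\}$. Since $\Psi'(z(t))=-\ell(t)$, we have $y'=-\ell y$.

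For $0\le q\le\Lambda$, define $t(q)$ by $z(t(q))=e^{-q}$, and let

$$R(t)=\int_t^1\frac{ds}{y(s)},\qquad v(q)=R(t(q)),\qquad \Gamma(r)=1+\int_0^\Lambda(v(q)-r)^+dq.$$

Then $\Gamma'(R(t))=-\ell(t)$. The functions $\Gamma(R)$ and $1/y$ both equal $1$ at $t=0$ and both have derivative $\ell/y$. Hence

$$-R'=\Gamma(R),\qquad R(1)=0. \tag{5}$$

It follows that $-(yR)'=y\,(1+\int_0^{\ell}v)$. Integrating over $[0,1]$ gives

$$R(0)=cM,\qquad M=1+\int_0^\Lambda v(q)e^{-q}dq. \tag{6}$$

In our instance, small statistics are favorable. Let $P_i$ be exponential with mean $k$, with all values above $\Lambda$ replaced by a symbol $\infty$, and put $v(\infty)=0$. Define the probability law $Q_i$ and its normalizing constant $w_i$ by

$$w_iQ_i(dq)=\tfrac1k\,\epsilon_0(dq)+v(q)P_i(dq), \tag{7}$$

where $\epsilon_0$ is the unit mass at $0$.

Consider the exhaustive algorithm that selects the smallest statistic if it is finite. Under $\Pr_0$, the minimum has density $e^{-q}$ on $[0,\Lambda]$. This algorithm therefore has size $\alpha$ and $\sum_iw_i\beta_i=M$.

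In a one-pass algorithm, whether $\pi_i$ is reached does not depend on $X_i$. By (7),

$$\sum_iw_i\Pr\nolimits_i(\pi=\pi_i)\le\mathbb E_0\big[N/k+v(X_\pi)\big], \tag{8}$$

where $N$ is the number of candidates simulated and $v(X_\pi)=0$ if $\pi=\pi_0$.

The candidates are identically distributed, so the order is irrelevant to the right side. Drop the size constraint, and let $A_j$ be the optimal value with $j$ candidates left. Then $A_0=0$ and

$$A_j=A_{j-1}+\frac1k\Big(1+\int_0^\Lambda(v(q)-A_{j-1})^+e^{-q/k}dq\Big). \tag{9}$$

This is Euler's scheme for (5), run backward from $t=1$, with an error of $O(k^{-2})$ per step. As $\Gamma$ is Lipschitz, $A_k\to R(0)=cM$. An attainable $c'$ satisfies $c'M\le A_k$ for all $k$, so $c'\le c$. $\square$

## 4. LARGER ERROR PROBABILITIES

The bound $1/4$ in Theorem 2 cannot be raised to $1/3$.

**THEOREM 3.** *For $1/3\le\alpha<1$, we have $c_{\rm rand}(\alpha)<c(\alpha)$.*

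### 4.1 One special candidate

We modify the instance of Section 3.3 by giving its least convincing finite statistics to a single additional candidate. Fix a small $h>0$. For the $k$ ordinary candidates, replace all values above $\Lambda-h$ by $\infty$, and define $w_iQ_i$ by (7).

The special candidate has the law $P_*$ of $\Lambda-h$ plus a unit exponential, with values above $\Lambda$ replaced by $\infty$. Let $w_*Q_*(dq)=v(q)P_*(dq)$.

The law of the minimum under $\Pr_0$ is unchanged, so the exhaustive algorithm still has size $\alpha$ and weighted power $M$. Inequality (8) still holds, with $N$ counting ordinary candidates only.

Let $T=1-t(\Lambda)$, $\phi(s)=\int_0^se^{-\Lambda u}du$, and $G_0=\int_0^T\phi$. The next lemma is proved in the appendix.

**LEMMA 3.** *As $k\to\infty$, the largest value of the right side of (8) in random order converges to a limit. As $h\to0$, this limit is $cM+Kh^2+o(h^2)$, where*

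$$K=\int_0^T\Big(s-\frac12\Big)\phi(s)\,ds+\frac{G_0^2}2\int_0^\Lambda\frac{t(q)}{1-t(q)}\,dq.$$

### 4.2 Proof of Theorem 3

It suffices to show that $K<0$. Since $\phi(s)/s$ is nonincreasing and at most $1$, we have $\int_0^Ts\phi(s)\,ds\le\frac23TG_0$ and $G_0\le T^2/2$. Since $y$ is nonincreasing, $z(t)\le1-t$, and so $t(q)/(1-t(q))\le e^q-1$. Therefore

$$\frac K{G_0}\le\frac23T-\frac12+\frac{T^2}4\Big(\frac\alpha{1-\alpha}-\Lambda\Big). \tag{10}$$

Substituting $\Psi(z)\le\alpha(1-z)$ in (1) gives $c\alpha\ge1-e^{-\alpha}$. Also, $1-T\ge\int_0^{1-T}y=c\alpha$. Hence $T\le1-c\alpha\le e^{-\alpha}$.

First let $1/3\le\alpha\le0.6$, and replace $T$ by $e^{-\alpha}$ in (10). The resulting function of $\alpha$ is less than $-0.01$ at $\alpha=1/3$. Its derivative is at most

$$e^{-\alpha}\Big(-\frac23+\frac{\alpha e^{-\alpha}}{4(1-\alpha)^2}\Big)\le e^{-\alpha}\Big(-\frac23+\frac{1}{0.64\,e}\Big)<0,$$

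so $K<0$.

Next let $\alpha\ge0.6$, so that $T<0.6$. As $y(1)=1-c\alpha\ge T$, we have $T^2\le\int_{1-T}^1y=c(1-\alpha)$. Thus $T^2\alpha/(1-\alpha)\le c\alpha\le1-T$, and the right side of (10) is at most $5T/12-1/4<0$. $\square$

## 5. RESULTS

### 5.1 A random order removes about half of the loss

The table compares the guarantees. Its last column comes from solving (1) numerically.

| $\alpha$ | Prescribed order (exact) | Random order, from [9] | Random or adaptive order (exact) |
|---|---|---|---|
| 0.05 | 0.952 | 0.975 | 0.976 |
| 0.10 | 0.909 | 0.952 | 0.954 |
| 0.20 | 0.833 | 0.906 | 0.914 |
| 0.25 | 0.800 | 0.885 | 0.896 |

The improvement over $(1-e^{-\alpha})/\alpha$ is strict for every $\alpha\le1/4$, because $\Psi(z)<\alpha(1-z)$ on $(0,1)$. At $\alpha=0.2$, the level used in the experiments of [13], a prescribed order can lose 16.7% of the power. A random order loses at most 8.6%, and no ordering rule has a smaller worst-case loss.

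### 5.2 An exact prophet secretary inequality

**COROLLARY 2.** *Let $V_1,\dots,V_k$ be independent, nonnegative, integrable rewards with known laws, presented in uniformly random order. Suppose that $\Pr(\max_iV_i>0)\le\alpha$. If $\alpha\le1/4$, some stopping rule has expected reward at least $c(\alpha)\,\mathbb E\max_iV_i$, and no larger constant holds for all such instances. If $1/3\le\alpha<1$, the inequality fails for some instance.*

PROOF. With random tie-breaking, **Max** of size $\alpha$ always collects $\max_iV_i$. Theorem 1 then gives the inequality.

For the negative statements, use the instances of Sections 3.3 and 4.1 under $\Pr_0$, with

$$V_i=v(X_i)+\varepsilon^{-1}\mathbf 1\{X_i\le\varepsilon\}.$$

The second term has mean at most $1/k$ for an ordinary candidate, and it vanishes for the special one when $\varepsilon$ is small. So the expected reward of a stopping rule is at most the right side of (8), whereas $\mathbb E\max_iV_i\to M$ as $\varepsilon\to0$. $\square$

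## 6. CONCLUSION

For independent statistics and $\alpha\le1/4$, the exact worst-case price of deciding on each candidate immediately is the factor $c(\alpha)$. A uniformly random order suffices to attain this constant. The loss for a particular family, such as the normal, may be smaller, and a well-chosen order may still reduce the expected simulation time, as in [13].

Two questions remain. We have not determined where between $1/4$ and $1/3$ the identity $c_{\rm rand}=c$ first fails. We also do not know the corresponding constant when all candidates share one noisy estimate of the standard.

## APPENDIX: PROOF OF LEMMAS 1, 2, AND 3

### Proof of Lemma 1

Fix $t$ and omit it from the notation. The probability of a selection with stamp at most $t$ is $1-Y$, so (4) gives

$$1-Y\le\sum_i\mathbb E_0\big(c\,r_i(X_i)-W_i\big)^+.$$

The set $S_i=\{x:c\,r_i(x)>W_i\}$ is empty or an upper half-line in $(x_0,\infty)$, and $P_i(S_i)=a_i$. On this set $r_i=F/F_i$, and $\int_{S_i}dF_i/F_i=-\log(1-a_i)$. Hence

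$$\mathbb E_0\big(c\,r_i(X_i)-W_i\big)^+=\int_{S_i}(cF-W)\frac{dF_i}{F_i}-E_i\le\int_{x_0}^\infty(cF-W)^+\frac{dF_i}{F_i}-E_i.$$

Since $\sum_idF_i/F_i=dF/F$, the last integrals sum to $\int_{1-\alpha}^1(cu-W)^+du/u=c\Psi(W/c)$. $\square$

### Proof of Lemma 2

Fix $i$ and write $p=p_i$. We may assume that $p>0$. For $0<\xi<p$, let $\tau(\xi)=\inf\{t:a_i(t)>\xi\}$. This function is nondecreasing, and it is well defined because $a_i(t)=p$ for $t$ near $1$.

*Step 1: the tests reach their most lenient form early.* We claim that

$$1-\tau(\xi)\ge0.766+0.26\,p. \tag{11}$$

This is clear if $\tau=\tau(\xi)$ is zero. Otherwise $a_i(t)<p$ for $t<\tau$, so (3) and continuity give $W_i(\tau)\ge c(1-\alpha)/(1-p)$. As $Y$ is nonincreasing and $y_i\ge1-p$,

$$(1-\tau)W(0)\ge W(\tau)\ge(1-p)W_i(\tau)\ge c(1-\alpha).$$

The hypothesis $W(0)<c$ now gives $\tau<\alpha\le1/4$.

We next sharpen this bound. The average of $y_i$ over $[\tau,1]$ is at least $1-p(1+\tau)/2\ge1-5p/8$. Both $y_i$ and $Y/y_i$ are nonincreasing, so Chebyshev's integral inequality yields

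$$W(\tau)\ge(1-5p/8)\,W_i(\tau)\ge c(1-\alpha)(1+3p/8).$$

Also, $Y(t)\ge\prod_j(1-p_jt)\ge(1-\alpha)^t\ge1-t\log(4/3)$, so $W(0)-W(\tau)\ge0.964\,\tau$.

Finally, $\int_0^1\Psi=\alpha/2-\alpha^2/4$, so Jensen's inequality in (1) gives $c\le(1+\alpha/2-\alpha^2/4)^{-1}$. Combining these bounds with $W(0)<c$,

$$0.964\,\tau\le\frac{\alpha-\frac38(1-\alpha)p}{1+\alpha/2-\alpha^2/4}\le\frac{16-18p}{71}.$$

The last inequality holds because the middle expression increases with $\alpha$. This proves (11).

*Step 2: reduction to a single $\xi$.* For almost every $t$,

$$a_i(t)=\int_0^p\mathbf 1\{\tau(\xi)<t\}\,d\xi,\qquad-\log(1-a_i(t))=\int_0^p\frac{\mathbf 1\{\tau(\xi)<t\}}{1-\xi}\,d\xi.$$

In particular, $H(u):=1-y_i(u)=\int_0^p(u-\tau(\xi))^+d\xi$. Let

$$\rho_\xi(u)=\mathbf 1\{u>\tau(\xi)\}\int_{\tau(\xi)}^u\frac{Y(u)}{Y(t)}\,dt.$$

Since $W_i(t)=\int_t^1Y/(1-H)$, Fubini's theorem gives

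$$\int_0^1\frac{E_i}Y\,dt=\int_0^1\!\!\int_0^p\rho_\xi(u)\Big(\frac1{1-H(u)}-\frac1{1-\xi}\Big)d\xi\,du. \tag{12}$$

For each $n\ge0$,

$$\begin{aligned}\int_0^p\rho_\xi(u)H(u)^n\,d\xi&=\int_{(0,p)^{n+1}}\rho_{\xi_0}(u)\prod_{j=1}^n(u-\tau(\xi_j))^+\,d\xi_0\cdots d\xi_n\\&\ge\int_0^p(n+1)\,\xi^n\rho_\xi(u)\,(u-\tau(\xi))^n\,d\xi.\end{aligned}$$

The inequality replaces every $\xi_j$ by $\xi=\max_j\xi_j$, which can only decrease each nonnegative factor. Summing over $n$ shows that (12) is at least

$$\int_0^p\!\!\int_0^{1-\tau(\xi)}\rho_\xi(\tau(\xi)+s)\,f_\xi(s)\,ds\,d\xi,\qquad f_\xi(s)=\frac1{(1-\xi s)^2}-\frac1{1-\xi}.$$

*Step 3: each inner integral is nonnegative.* Fix $\xi$ and write $\rho(s)=\rho_\xi(\tau(\xi)+s)$. The function $f_\xi$ is convex and increasing on $[0,1]$, and it vanishes at $s_0=1/(1+\sqrt{1-\xi})$. Thus $f_\xi(s)\ge f_\xi'(s_0)(s-s_0)$, and it suffices to show that

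$$J=\int_0^{1-\tau(\xi)}\rho(s)(s-s_0)\,ds\ge0.$$

By (3), almost everywhere,

$$0\le-\frac{Y'}Y\le\sum_j\frac{p_j}{1-p_j}\le\prod_j\frac1{1-p_j}-1\le\frac13.$$

Hence $s-s^2/6\le\rho(s)\le s$.

The root $s_0$ is convex in $\xi$, so $s_0\le0.5+0.144\,\xi\le0.536$. Let $\gamma=1.532$. By (11), $\gamma s_0\le1-\tau(\xi)$. Discarding the nonnegative contribution from $s>\gamma s_0$ leaves

$$\begin{aligned}J&\ge\int_0^{\gamma s_0}s(s-s_0)\,ds-\frac16\int_{s_0}^{\gamma s_0}s^2(s-s_0)\,ds\\&=s_0^3\Big[\frac{\gamma^3}3-\frac{\gamma^2}2-\frac{s_0}6\Big(\frac{\gamma^4}4-\frac{\gamma^3}3+\frac1{12}\Big)\Big]\\&\ge s_0^3\Big[0.025-\frac{0.536\times0.262}6\Big]>0.\qquad\square\end{aligned}$$

### Proof of Lemma 3

Let

$$\Gamma_h(r)=1+\int_0^{\Lambda-h}(v(q)-r)^+dq,\qquad\eta(r)=\int_{\Lambda-h}^\Lambda(v(q)-r)^+e^{-(q-\Lambda+h)}dq.$$

*The limit in $k$.* With $j$ ordinary candidates left, let $A_j$ be the optimal value if the special candidate has been discarded, and $A_j^*$ the optimal value if it is still to come. As in (9),

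$$A_j=A_{j-1}+\frac{\Gamma_h(A_{j-1})}k+O(k^{-2}),$$

$$A_j^*=\frac{A_j+\eta(A_j)}{j+1}+\frac j{j+1}\Big(A_{j-1}^*+\frac{\Gamma_h(A_{j-1}^*)}k+O(k^{-2})\Big).$$

Put $D_j=(j+1)(A_j^*-A_j)/k$, which is nonnegative. Then $D_0=O(1/k)$ and, with $s=j/k$,

$$D_j=D_{j-1}+\frac1k\Big(\eta(A_j)+s\big[\Gamma_h(A_{j-1}+D_{j-1}/s)-\Gamma_h(A_{j-1})\big]\Big)+O(k^{-2}).$$

Since $\Gamma_h$ is Lipschitz and eventually constant, $s[\Gamma_h(A+D/s)-\Gamma_h(A)]$ is Lipschitz in $(s,A,D)$ for $0<s\le1$ and $A,D\ge0$. These Euler schemes therefore converge, with $t=1-s$, to the solution of

$$-A'=\Gamma_h(A),\qquad-D'=\eta(A)+(1-t)\Big[\Gamma_h\Big(A+\frac D{1-t}\Big)-\Gamma_h(A)\Big], \tag{13}$$

with $A(1)=D(1)=0$. In particular, $A_k^*\to B(0)$, where $B=A+D$.

*The expansion in $h$.* Let $t^*=t(\Lambda)$, $g(t)=(R(t^*)-R(t))^+$, and $G(t)=\int_t^1yg$.

The derivative $v'$ is continuous and bounded away from zero. Hence $\Gamma'$ and $\Gamma_h'$ are Lipschitz uniformly in $h$, and they differ by at most $h$. Differentiating $\Gamma'(R)=-\ell$ gives $\Gamma''(R)=y\ell'$ for $0<t<1$, $t\ne t^*$.

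By Gronwall's inequality, $A=R+O(h)$. As $\Gamma_h$ is nonincreasing, (13) gives $0\le D/(1-t)=O(h)$. It follows that $-D'=hg-\ell D+O(h^2)$, and hence

$$D=hG/y+O(h^2).$$

Adding the equations in (13) gives $-B'=\Gamma(B)+e_1+e_2$, where

$$e_1=t\,\Gamma_h(A)+(1-t)\,\Gamma_h\Big(A+\frac D{1-t}\Big)-\Gamma_h(B),\qquad e_2=\eta(A)-\int_{\Lambda-h}^\Lambda(v(q)-B)^+dq.$$

The term $e_1$ is the Jensen gap of a two-point distribution with mean $B$ and variance $D^2t/(1-t)$. Both terms are $O(h^2)$ uniformly in $t$. For $0<t<1$ with $t\ne t^*$,

$$\frac{e_1}{h^2}\to\frac{\ell'\,G^2}{2y}\cdot\frac t{1-t},\qquad\frac{e_2}{h^2}\to\mathbf 1\{t>t^*\}\Big(\frac Gy-\frac g2\Big).$$

Comparison with (5) gives $B-R=O(h^2)$, and then $-\big(y(B-R)\big)'=y(e_1+e_2)+O(h^4)$. By dominated convergence,

$$\frac{B(0)-R(0)}{h^2}\to\frac12\int_0^{t^*}G^2\frac t{1-t}\,\ell'(t)\,dt+\int_{t^*}^1\Big(G-\frac{yg}2\Big)dt.$$

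On $[t^*,1]$ we have $y'=-\Lambda y$, so $(yg)(t^*+s)=\phi(s)$. Thus $G=G_0$ on $[0,t^*]$, and $\int_{t^*}^1G=\int_0^Ts\phi(s)\,ds$. Substituting $q=\ell(t)$ in the first integral shows that the limit is $K$. Since $R(0)=cM$ by (6), the lemma follows. $\square$
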